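# Last-Step Minimax Prediction Fails in Bayesian Networks with V-Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential prediction of arbitrary discrete data with a Bayesian network of fixed structure. The factorized sequential normalized maximum likelihood (fsNML) rule of Silander, Roos and Myllymäki normalizes each conditional distribution separately and has logarithmic regret. Their paper describes three global alternatives: sequential NML (sNML), renormalized factorized NML, and the minimax prediction that conforms to the network. We prove that each has worst-case regret linear in the sample size $N$ if the network has a v-structure, and logarithmic otherwise. For sNML we find the exact linear rate. Without v-structures, we determine its coefficient of $\log N$ within a factor $e/2$. This coefficient counts connected sets of nodes and can be exponential in the number of parameters. With a v-structure, looking $L\le N$ rows ahead still leaves worst-case regret of order $N/L+\log N$.

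## 1 Introduction

Once the structure of a Bayesian network has been chosen, one needs a rule that turns past observations into a prediction. A common measure of its quality is the regret: the excess logarithmic loss over the best parameters in hindsight. The normalized maximum likelihood (NML) distribution [1] minimizes the worst-case regret, but it needs the sample size in advance.

Takimoto and Warmuth [2] proposed predicting as if the next observation were the last. Their last-step minimax algorithm predicts with a member of the model. Its unconstrained form is sequential NML [3,4]. Kotłowski and Grünwald [5] proved that sNML has regret $\frac k2\log N+O(1)$ in $k$-parameter exponential families, under conditions that keep the estimates away from the boundary. In a few families sNML is exactly minimax after conditioning on initial data [6]. Versions that look several steps ahead were studied for multinomials by Watanabe and Roos [7]. Predictors confined to the model are known to miss the optimal coefficient of $\log N$ in general [8].

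For Bayesian networks, Silander, Roos and Myllymäki [9] applied sNML to each conditional distribution separately. The resulting fsNML rule has regret at most $\frac{k_G}2\log N+O(1)$ on all data, where $k_G$ is the number of parameters [9, Thms. 5 and 6]. They presented it as a practical substitute for global rules. Two such rules, sNML and renormalized fNML, can leave the model, as their Appendices A and B show on a three-node v-structure. A third, the minimax prediction inside the model, was proposed for future study. We know of no earlier regret analysis of these three rules for general networks.

In this paper we show that fsNML cannot be improved in this direction. One v-structure forces linear worst-case regret on all three rules. Without v-structures their regret is logarithmic, but sNML and the in-model rule can pay an exponentially large coefficient even on constant data.

Section 2 fixes notation and Section 3 defines the rules. Section 4 contains the regret bounds. Section 5 traces the linear regret of sNML to non-uniqueness of the maximum likelihood distribution, and Section 6 concludes. The longer proofs are in the appendices.

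## 2 Bayesian Networks

Variable $X_i$, $1\le i\le m$, takes values in $\{0,\dots,r_i-1\}$, where $r_i\ge2$. Let $\mathcal X$ be the set of data vectors, or *rows*. The support of a row is the set of nodes where it is nonzero.

In a directed acyclic graph (DAG) $G$, node $i$ has parent set $G_i$. We call the $q_i$ configurations of $G_i$ the *contexts* of $i$. The model $\mathcal M_G$ consists of all distributions that factorize according to $G$. It has $k_G=\sum_iq_i(r_i-1)$ parameters.

For data $D$, let $N_{ijk}$ count the rows in which node $i$ has context $j$ and value $k$, and put $N_{ij}=\sum_kN_{ijk}$. A context is *unseen* if $N_{ij}=0$. The maximized likelihood is
$$\hat P(D)=\prod_{i,j,k:\,N_{ijk}>0}(N_{ijk}/N_{ij})^{N_{ijk}}.$$

A *v-structure* is a triple $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent. A set of nodes is *ancestral* if it contains the parents of its members. We use three standard facts about a DAG $G$ without v-structures [10,11].

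* **(F1)** Every DAG with the same skeleton and no v-structures defines the same model.
* **(F2)** For any complete set $C$, there is such a DAG in which $C$ is ancestral.
* **(F3)** A distribution that is a product of functions of complete sets belongs to $\mathcal M_G$.

In such a DAG, every nonempty connected set $A$ has exactly one *source*, meaning a node with no parent in $A$. Indeed, a shortest path in $A$ between two sources would contain a collider. The collider's two neighbors on the path would be adjacent, giving a shorter path.

Logarithms are natural and $H_N=\sum_{n\le N}1/n$. Implied constants may depend on $G$ and the arities, but not on the data or on $N$.

## 3 Prediction

A rule assigns a distribution $P(\cdot\mid D)$ on $\mathcal X$ to each data sequence. Write $D^n=(d_1,\dots,d_n)$ and
$$\rho_D(x)=\hat P(D,x)/\hat P(D).$$
The regret on $N$ rows is
$$R(D)=\log\frac{\hat P(D)}{\prod_nP(d_n\mid D^{n-1})}=\sum_{n=1}^N\log\frac{\rho_{D^{n-1}}(d_n)}{P(d_n\mid D^{n-1})}.\tag{1}$$
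We call the summands *step regrets*, and put $R_N=\max_{D\in\mathcal X^N}R(D)$. Every rule satisfies Shtarkov's bound $R_N\ge\log\sum_{D\in\mathcal X^N}\hat P(D)$ [1].

### 3.1 Factorized Sequential NML

Let $g(t)=(t+1)^{t+1}/(e\,t^t)$, with $0^0=1$. Then
$$\rho_D(x)=\prod_i\rho_{ijk},\qquad \rho_{ijk}=\frac{g(N_{ijk})}{g(N_{ij})}.\tag{2}$$
In such products, $j$ and $k$ are the context and value of node $i$ in $x$. Put
$$Z_{ij}=\sum_k\rho_{ijk},\qquad w_D(x)=\prod_iZ_{ij}.$$
The fsNML rule uses the parameters $\rho_{ijk}/Z_{ij}$, so it predicts $P_{\rm fs}(x\mid D)=\rho_D(x)/w_D(x)$.

**Lemma 1.** The function $\delta(t)=g(t)-t$ increases from $1/e$ to $1/2$ on $[0,\infty)$. With $t=N_{ij}$,
$$\frac{N_{ijk}+1}{e(t+1)}\le\rho_{ijk}\le1,\qquad 1-\frac1{Z_{ij}}\ge\frac1{5(t+1)},\qquad Z_{ij}-1\le\frac{(r_i-1)\delta(t)}{g(t)}\le\frac{r_i-1}{2t+1}.$$

*Proof.* We have $g''/g=\log^2(1+1/t)-1/(t(t+1))<0$, by Cauchy–Schwarz applied to $\int_t^{t+1}dx/x$. So $\delta$ is concave. Since $\delta(0)=1/e$ and $\delta(t)\to1/2$, it is increasing. This gives the bounds on $\rho_{ijk}$. Finally,
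$$Z_{ij}-1=\frac{\sum_k\delta(N_{ijk})-\delta(t)}{g(t)},$$
and the numerator lies between $2/e-1/2>1/5$ and $(r_i-1)\delta(t)$. □

In particular, $\rho_{ijk}-N_{ijk}/N_{ij}\to0$ as $N_{ij}\to\infty$. At an unseen context, however, $\rho_{ijk}=1$ for every $k$, and $Z_{ij}=r_i$.

### 3.2 Three Global Rules

**Sequential NML** predicts $\rho_D(x)/Z(D)$, where
$$Z(D)=\sum_x\rho_D(x)=\sum_xP_{\rm fs}(x\mid D)\,w_D(x).\tag{3}$$
We have $1\le Z(D)\le|\mathcal X|$. As in [9, App. C], its regret is
$$R(D)=\sum_{n=0}^{N-1}\log Z(D^n).\tag{4}$$

A **conforming rule** predicts with any $Q\in\mathcal M_G$ that attains
$$M(D)=\min_{Q\in\mathcal M_G}\max_x\frac{\rho_D(x)}{Q(x)}.\tag{5}$$
This is the last-step minimax algorithm of [2], and the rule $P^G_{\rm sNML}$ described in [9, Sec. 6]. The formula displayed there omits the candidate distribution from the objective, so we follow the accompanying text. Ties may be broken by any function of the past.

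Averaging the ratio under $Q$ gives $M(D)\ge Z(D)$, with equality only for the sNML prediction. The uniform distribution gives $M(D)\le|\mathcal X|$.

**Renormalized fNML** (sfNML) [9, App. B] predicts proportionally to $P_{\rm fNML}(D,x)$. Here
$$P_{\rm fNML}(D)=\hat P(D)\Big/\prod_{i,j}\mathcal C^{r_i}_{N_{ij}},$$
where $\mathcal C^r_t$ is the NML normalizer for $t$ observations of an $r$-valued variable.

Put $\kappa_i(t)=\mathcal C^{r_i}_{t+1}/\mathcal C^{r_i}_t$. This is the average of $Z_{ij}$ when the $t$ observations in context $j$ are drawn from multinomial NML. Hence $1\le\kappa_i(t)\le1+(r_i-1)/(2t+1)$. The step regret of sfNML is
$$\log\tilde Z(D)+\sum_i\log\kappa_i(N_{ij}),\qquad \tilde Z(D)=\sum_xP_{\rm fs}(x\mid D)\prod_i\frac{Z_{ij}}{\kappa_i(N_{ij})}\le Z(D),\tag{6}$$
where the first sum uses the contexts of the observed row.

All three rules have step regrets bounded above, so $R_N=O(N)$.

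## 4 Regret

### 4.1 Networks with a V-Structure

Fix a v-structure $a\to c\leftarrow b$. Let $\mathbf 0$ be the zero row, let $u$ and $v$ be the indicator rows of $a$ and $b$, and let $y=u+v$. Let $K$ be the set of common children of $a$ and $b$. For $i\notin K$, the family $\{i\}\cup G_i$ does not contain both $a$ and $b$. Thus
$$\text{for }i\notin K,\ y\text{ agrees on }\{i\}\cup G_i\text{ with one of }\mathbf 0,u,v.\tag{7}$$

**Theorem 1.** If $G$ has a v-structure, then $R_N=\Theta(N)$ for sNML, for every conforming rule, and for sfNML. For the first two, $\liminf R(D^N)/N\ge1/4000$ almost surely when the rows are independent and uniform on $\{\mathbf 0,u,v\}$.

*Proof.* On these data every column other than $a$ and $b$ is zero. So the factors of $\rho(y)$ outside $\{a,b\}$ equal 1, and $\rho(y)\to1/9$ almost surely. The context of $c$ in $y$ is unseen, so $w(y)\ge2$. Since $w\ge1$ everywhere, (3) gives
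$$Z(D^n)\ge1+\rho(y)\Big(1-\frac1{w(y)}\Big)\ge\frac{19}{18}-o(1).\tag{8}$$
By (4), this proves the claim for sNML. Conforming rules are treated in Appendix A.

For sfNML, start with the two rows $y$ and $y'=y+\mathbf 1_K$, and then repeat $\mathbf 0,u,v$ periodically. Consider the ratio $Z_{ij}/\kappa_i(N_{ij})$ at each context.

* If the context occurs in $\mathbf 0$, $u$ or $v$, its count tends to infinity and the ratio tends to 1.
* If its count stays at 0 or 1, the ratio is exactly 1, because the count then determines $Z_{ij}$.
* Otherwise it occurs exactly in $y$ and $y'$. By (7), $i\in K$, so the two observed values differ. Two different values give $Z_{ij}=(4r_i+24)/27$, while two equal values give $(4r_i+23)/27$. Since $\kappa_i(2)$ is a proper average of these, the ratio is a constant greater than 1.

The last case occurs in the row $y$ at the topologically first member of $K$. Also, $P_{\rm fs}(y)\ge\rho(y)/|\mathcal X|$ is bounded away from zero by Lemma 1: use (7) outside $K$, and counts at most 2 inside $K$. Therefore $\liminf\tilde Z(D^n)>1$, and (6) gives linear regret. □

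For sNML the rate has an exact formula. For a distribution $p$ on $\mathcal X$, let
$$\Phi(p)=\sum_x\prod_ip(x_i\mid x_{G_i}),$$
where a probability conditioned on a null event is read as 1.

**Theorem 2.** For sNML and every $G$, $R_N/N\to\log\sup_p\Phi(p)$. For the three-node network $a\to c\leftarrow b$ the limit is
$$\log\Big(r_c-\frac{r_c-1}{\min(r_a,r_b)}\Big).$$

*Proof.* Take a sequence of rows of positive $p$-probability whose empirical distribution tends to $p$. Null contexts stay unseen and all other factors converge. So $Z(D^n)\to\Phi(p)$, and (4) gives the lower bound.

Conversely, any sequence of data sets of growing size has a subsequence whose empirical distributions converge to some $p$. Factors at $p$-null contexts are at most 1, so $\limsup Z\le\Phi(p)$ along it. Hence $\limsup_n\max_{D\in\mathcal X^n}Z(D)\le\sup\Phi$, which gives the upper bound.

For three nodes, $\Phi(p)=r_c-(r_c-1)\beta$, where $\beta$ is the sum of $p(x_a)p(x_b)$ over the pairs with $p(x_a,x_b)>0$. Jensen's inequality gives $\beta\ge e^{-I(X_a;X_b)}\ge1/\min(r_a,r_b)$. Equality holds when $X_a=X_b$ is uniform on $\min(r_a,r_b)$ values. □

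On the binary network of [9, App. A], the worst-case regret of sNML is thus asymptotically $\log\frac32$ per row. On larger networks, almost the whole benefit of learning can be lost.

**Theorem 3.** Let $G$ consist of two binary roots $a,b$ and $\ell\ge3$ binary nodes with parent set $\{a,b\}$. There is a sequence, constant in all $\ell$ child columns, on which sNML and every conforming rule satisfy
$$R(D^N)\ge N\big[(\ell-4)\log2-2\log(e\ell)\big]\qquad\text{for all }N\ge\ell.$$

For comparison, uniform guessing has regret at most $N(\ell+2)\log2$. By Lemma 1, fsNML has regret at most $(4\ell+2)H_N$.

*Proof.* Repeat a block consisting of $u$, $v$ and $\ell-2$ zero rows, in that order. After $n$ rows, each value of each root has occurred at least $\lfloor n/\ell\rfloor$ times. So each root factor is at least $1/(e\ell)$, and every step regret is at least $\log\rho(d_n)\ge-2\log(e\ell)$. The context $11$ is unseen, so $Z\ge2^\ell/(e\ell)^2$.

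At most $4N/\ell$ rows are nonzero. It therefore suffices to show that the step regret on a zero row is at least $\log Z$. For sNML this is immediate.

For a conforming rule, let $\theta_a,\theta_b$ be its root parameters. Let $A_{st}$ be the sum of $\rho(x)$ over the rows with $(x_a,x_b)=(s,t)$. The maximum of $\rho/Q$ over those rows is at least
$$B_{st}=\frac{A_{st}}{\theta_a(s)\theta_b(t)},$$
with equality if the children use the fsNML parameters. Hence $(\theta_a,\theta_b)$ minimizes $\max_{s,t}B_{st}$, and the minimum is $M$.

Before any zero row, both $u$ and $v$ have occurred. Each child then has $Z_{ij}\le5/4$ in contexts $01$ and $10$, $Z_{ij}=2$ in context $11$, and $Z_{ij}\ge1$ in context $00$. The root factors cancel in the following ratio, so
$$\frac{B_{01}B_{10}}{B_{00}B_{11}}\le(25/32)^\ell<1.$$

Suppose $B_{00}<M$. Then $B_{01}=M$, since otherwise a small increase of $\theta_a(1)$ would lower the maximum. Likewise $B_{10}=M$. This contradicts the last display, so $B_{00}=M$.

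Now $B_{00}$ is a positively weighted average of the ratios $\rho(x)/Q(x)\le M$ over rows with root values $00$. All these ratios therefore equal $M$. The step regret on $\mathbf 0$ is $\log M\ge\log Z$. □

### 4.2 Networks without V-Structures

Define
$$s_G=\sum_{A\ne\emptyset\text{ connected}}\ \prod_{i\in A}(r_i-1),$$
the number of nonzero rows whose support is connected in the skeleton. Without v-structures, the same sum over *complete* sets equals $k_G$, as one sees by grouping these sets by their last node. So $s_G\ge k_G$, with equality exactly when all components of $G$ are complete.

**Theorem 4.** Suppose $G$ has no v-structure.

(a) Every conforming rule coincides with sNML.

(b) The regret of sNML satisfies
$$\frac{s_G}e\log N-O(1)\le R_N\le\frac{s_G}2\log N+O(1).$$
The lower bound holds on constant data, where also $R(D^N)\ge N\log(s_G/(eN))$ for every $N$. Neither $1/e$ nor $1/2$ can be improved uniformly over $G$.

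(c) For sfNML, $R_N=\Theta(\log N)$.

*Proof.* All families are complete. By (2) and (F3), the sNML prediction lies in $\mathcal M_G$. It is then the unique minimizer in (5), which proves (a).

After $n$ zero rows, a factor of $\rho(x)$ equals $1/(eg(n))$ if the node is nonzero and all its parents are zero. Otherwise it equals 1. There is one such node for each component of the support of $x$. Consequently
$$Z(D^n)=1+\frac{s_G}{e\,g(n)}+O\big((n+1)^{-2}\big),$$
with a nonnegative remainder. Both lower bounds in (b) follow from (4). The upper bound is proved in Appendix B.

For complete graphs, $s_G=k_G$ and the minimax regret is $\frac{k_G}2\log N+O(1)$ [12]. So $1/2$ is optimal.

For $1/e$, take a binary root with $\ell$ binary children, for which $s_G=2^\ell+\ell$. By Lemma 1, a root value with count $t$ contributes at most $g(t)(1+\delta(t)/g(t))^\ell$ to $g(n)Z$. This is $2^\ell/e$ for $t=0$, and at most $t+\ell(4/3)^\ell$ for $t\ge1$. Thus, for $n\ge1$,
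$$Z\le1+\frac{2^\ell/e+2\ell(4/3)^\ell}{n}.$$
The numerator divided by $s_G$ tends to $1/e$ as $\ell\to\infty$.

Finally, by (6), the regret of sfNML exceeds that of sNML by at most $k_GH_N$. Shtarkov's bound for a Bernoulli submodel gives the lower bound in (c). □

The star in this proof is the naive Bayes model, which has only $2\ell+1$ parameters. On a sequence of identical rows, sNML loses $(1-o(1))\ell\log2$ per row as long as $N=2^{o(\ell)}$. Such data lie on the boundary of the parameter space, so there is no conflict with [5].

### 4.3 Looking Further Ahead

One may try to repair sNML by normalizing over $L$ future rows, as in [7]. Define
$$V_L(D)=\log\sum_{E\in\mathcal X^L}\frac{\hat P(D,E)}{\hat P(D)},\qquad V_0=0.$$
With lookahead $L$, the prediction is $\rho_D(x)\exp[V_{L-1}(D,x)-V_L(D)]$. The case $L=1$ is sNML.

**Theorem 5.** Suppose $G$ has a v-structure. Predict row $n$ with lookahead $L_n$, where $1\le L_1\le\dots\le L_N\le N$ are fixed in advance. Put $\Lambda=\sum_{n\le N}1/L_n$. Then
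$$\gamma_G(\Lambda+H_N)\le R_N\le k_G(\Lambda+H_N),$$
where $\gamma_G>0$ depends only on $G$ and the arities.

*Proof.* We first bound the increments $V_L-V_{L-1}$. Draw $E\in\mathcal X^L$ with probability proportional to $\hat P(D,E)$. Write $E=(E',x)$, where $x$ is the last row. Since $\sum_x\rho(x)/w(x)=1$ for any data,
$$V_L(D)-V_{L-1}(D)=-\log\mathbb E\big[1/w_{D,E'}(x)\big].\tag{9}$$

Let $t_i$ be the count in $(D,E')$ of the context of $i$ in $x$. Let $N_{ij}$ and $N'_{ij}$ be the counts in $D$ and $E$. The rows of $E$ are exchangeable, so
$$\eta_i:=\mathbb E\frac1{t_i+1}=\frac1L\,\mathbb E\sum_{j:\,N'_{ij}>0}\frac{N'_{ij}}{N_{ij}+N'_{ij}}\le\frac{q_i}L.\tag{10}$$
Bound (9) below by $\mathbb E[1-1/w]$ and above by $\mathbb E\log w$. Lemma 1 then gives
$$\tfrac15\max_i\eta_i\le V_L(D)-V_{L-1}(D)\le\sum_i(r_i-1)\eta_i\le\frac{k_G}L.\tag{11}$$
For empty $D$, (10) gives $\eta_i\ge1/L$. By Shtarkov's bound,
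$$R_N\ge V_N(\emptyset)\ge H_N/5.\tag{12}$$

Rearranging (1) yields
$$R(D)=V_{L_1}(\emptyset)+\sum_{n=1}^{N-1}\big[V_{L_{n+1}}(D^n)-V_{L_n-1}(D^n)\big]-V_{L_N-1}(D^N).\tag{13}$$
By (11), $0\le V_L\le k_GH_L$, and the $n$th bracket is at most $k_G(1/L_n+H_{L_{n+1}}-H_{L_n})$. This proves the upper bound.

For the lower bound, let $D$ repeat $\mathbf 0,u,v$, and consider $D^n$ with $L\le n$. Let $\mathcal E$ be the event that some row of $E$ has $X_a=X_b=1$. Such a row gives $c$ a context unseen in $D^n$, so (10) gives $\eta_c\ge\Pr(\mathcal E)/L$.

Suppose $E'$ contains no such row. Then the factors of $\rho_{D^n,E'}(y)$ at nodes in $K$ equal 1. By (7) and Lemma 1, each other factor is at least
$$\frac{\lfloor n/3\rfloor+1}{e(2n+1)}\ge\frac1{6e}.$$
Given $E'$, the last row therefore equals $y$ with probability at least $\varepsilon=(6e)^{-m}/|\mathcal X|$. Hence $\Pr(\mathcal E)\ge\varepsilon$.

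By (11), every bracket in (13) is nonnegative, and those with $L_n\le n$ are at least $\varepsilon/(5L_n)$. The other indices, including $n=N$, contribute at most $H_N+1$ to $\Lambda$. Thus
$$R_N\ge\varepsilon\Lambda/5-(k_G+1)H_N.$$
Combining this with (12) finishes the proof. □

A fixed lookahead $L\le N$ therefore gives regret $\Theta(N/L+\log N)$. The schedule $L_n=\lceil n^\alpha\rceil$, for fixed $0<\alpha<1$, gives $\Theta(N^{1-\alpha})$.

## 5 Discussion — On Uniqueness of the Maximum Likelihood

In a v-structure, the fitted marginals of two parents can give constant probability to a context that never occurs. The likelihood then leaves the child's distribution in that context free, and each candidate row is scored with its own best choice. The fsNML rule pays for this freedom only when the context occurs. Sequential NML pays for it at every step.

This explanation extends to other models. Define $\hat P$, $\rho$, $Z$ and sNML in the same way for any i.i.d. model on a finite set.

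**Theorem 6.** Let $\mathcal M$ be the closure of a nonempty set of strictly positive distributions on a finite set $\mathcal X$. If $Q\mapsto\sum_xp(x)\log Q(x)$ has a unique maximizer in $\mathcal M$ for every distribution $p$, then sNML has $R_N=o(N)$. Otherwise $R_N=\Theta(N)$.

The proof is in Appendix C.

Our linear lower bounds use data that violate the independence assumptions of the network. The guarantee for fsNML covers such data, so the comparison is on equal terms. The constant data of Theorem 4, on the other hand, come from a member of the model.

We have not determined the exact coefficient between $s_G/e$ and $s_G/2$, or the exact linear rates of sfNML and the conforming rules.

## 6 Conclusions

We have determined the order of the worst-case regret of the three global prediction rules in [9], for every fixed discrete Bayesian network. It is linear when there is a v-structure and logarithmic otherwise. Neither restricting sNML to the model nor giving it a bounded lookahead removes the linear term. The local normalization in fsNML, introduced for practical reasons, thus gives a guarantee that these global rules lack.

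## Appendix A: Proof of Theorem 1 for Conforming Rules

Work on the almost sure event that each of $\mathbf 0,u,v$ has limiting frequency $1/3$. Let $p$ give probability $2/3$ to the value 0 and $1/3$ to the value 1. Then $\rho(d)\to p(d_a)p(d_b)$ for $d\in\{\mathbf 0,u,v\}$.

The only seen context of $a$ is the zero context, and likewise for $b$. For a minimizer $Q$ in (5), let $\theta_a,\theta_b$ be its parameters at these contexts. We claim that, for all large $n$, every minimizer satisfies
$$\max\{\theta_a(1),\theta_b(1)\}>0.345.\tag{14}$$

Call a row *admissible* if, at every node where its context is seen, its value has been observed in that context. Every seen context has count tending to infinity. So $\rho(x)\to0$ for inadmissible $x$.

Read an admissible row $x$ in topological order. As long as its contexts are seen, its entries are zero outside $\{a,b\}$ and belong to $\{0,1\}$ on $\{a,b\}$. If all its contexts are seen, then $x\in\{\mathbf 0,u,v\}$. Otherwise its first unseen context contains $X_a=X_b=1$. In that case $a$ and $b$ come earlier, so both have the zero context and the value 1.

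Suppose (14) fails. Change the parameters of $Q$ as follows, and call the result $Q'$.

* At the zero contexts of $a$ and $b$, give the values 0 and 1 probabilities $0.65$ and $0.35$.
* At all other seen contexts, put all mass on 0.
* At unseen contexts, change nothing.

For $x\in\{\mathbf 0,u,v\}$ and large $n$,
$$\frac{\rho(x)}{Q'(x)}\le\Big(\frac{2/3}{0.65}\Big)^2+o(1)<1.053,$$
whereas $M\ge Z>1.055$ by (8). For every other admissible row, $Q'(x)\ge(0.35/0.345)^2Q(x)$. Thus $\rho/Q'\le0.999M$ on all admissible rows.

Fix $\tau\in(0,1)$ with $(1-\tau)^m>0.999$. Mix each conditional distribution of $Q'$ with the uniform distribution, giving the latter weight $\tau$. The resulting $Q''\in\mathcal M_G$ satisfies
$$Q''\ge(1-\tau)^mQ',\qquad Q''\ge\tau^m/|\mathcal X|.$$
The first inequality gives $\rho/Q''<M$ on admissible rows. The second gives $\rho/Q''<1<M$ on the other rows for large $n$, uniformly in $Q$. This contradicts the definition of $M$ and proves (14).

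For $d\in\{\mathbf 0,u,v\}$ we have $Q(d)\le\theta_a(d_a)\theta_b(d_b)$. Given the past, the expected step regret is therefore at least
$$\mathrm{KL}(p\|\theta_a)+\mathrm{KL}(p\|\theta_b)-o(1)\ge2(0.345-1/3)^2-o(1),$$
by (14) and Pinsker's inequality. The constant exceeds $1/4000$.

The $n$th step regret lies between $-m\log(en)$ and $\log|\mathcal X|$. By the strong law for martingale differences, the step regrets and their conditional expectations have sums that differ by $o(N)$ almost surely. This proves the claim. □

## Appendix B: Proof of the Upper Bound in Theorem 4

By (4), it suffices to prove that, uniformly over data with $n\ge1$ rows,
$$Z^G\le1+\frac{s_G}{2n}+O(n^{-2}).\tag{15}$$
Superscripts indicate the network. Relabel the values so that $\mathbf 0$ is a most frequent row. It then occurs at least $n/|\mathcal X|$ times.

Let $F$ be a DAG without v-structures and $S$ an ancestral set in $F$. For a configuration $x_S$, take the product of the factors (2) at nodes outside $S$, and sum it over the values of those nodes. Call the result $T_S(x_S)$. Summing in reverse topological order shows that $1\le T_S\le|\mathcal X|$. Also,
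$$Z^F=\sum_{x_S}\rho^{F[S]}(x_S)\,T_S(x_S),\tag{16}$$
where $F[S]$ is the induced network.

*Step 1: removing a sink.* Let $i$ be a sink of $G$, and put $G'=G-i$ and $C=G_i$. The set $C$ is complete. By (F1) and (F2), there is a DAG $F$ without v-structures, on the skeleton of $G'$, in which $C$ is ancestral and $\rho^F=\rho^{G'}$. From now on, $T$ refers to $F$.

For $x_C=j$, the factors at the nodes of $C$ telescope to $g(N_{ij})/g(n)$. Lemma 1 gives
$$Z^G-Z^{G'}=\sum_j\frac{g(N_{ij})}{g(n)}\,T_C(j)\,(Z_{ij}-1)\le\frac{r_i-1}{2n}\sum_jT_C(j).\tag{17}$$
The network with no nodes has $Z=1$. Since $T_C\le|\mathcal X|$, induction already shows that $Z=1+O(1/n)$ for every DAG without v-structures.

*Step 2: the zero configuration.* For any ancestral $S$, (16) and $T_S\ge1$ give
$$\rho^{F[S]}(\mathbf 0)\,\big(T_S(\mathbf 0)-1\big)\le Z^F-Z^{F[S]}=O(1/n).$$
By Lemma 1, every factor of $\rho^{F[S]}(\mathbf 0)$ is at least $1/(e|\mathcal X|)$. Hence
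$$T_S(\mathbf 0)=1+O(1/n).\tag{18}$$

*Step 3: nonzero configurations.* For $j\ne\mathbf 0$, let $s(j)$ count the rows of $F$ that have connected support and equal $j$ on $C$. We show that
$$T_C(j)\le s(j)+O(1/n).\tag{19}$$

If $x_C=j$, exactly one component $A$ of the support of $x$ meets $C$, because $C$ is complete. Let $\xi$ equal $x$ on $A$ and zero elsewhere. Group the terms of $T_C(j)$ by $\xi$. There are $s(j)$ groups.

Fix one group, and let $S$ consist of $A$ and all its neighbors. Then $C\subseteq S$, and the group consists of the rows with $x_S=\xi_S$.

We check that $S$ is ancestral. Parents of nodes in $A\cup C$ lie in $S$. Take $z\in S\setminus(A\cup C)$, and let $\alpha$ be its topologically first neighbor in $A$.

Suppose $z\to\alpha$. Then $\alpha\notin C$, because $C$ is ancestral. The unique source of $A$ is the first node of $A\cap C$, so $\alpha$ has a parent in $A$. There are no v-structures, so this parent is adjacent to $z$. That contradicts the choice of $\alpha$.

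Hence $\alpha\to z$. Every other parent of $z$ is then adjacent to $\alpha$ and lies in $S$. So $S$ is ancestral.

Within the group, bound the factors at nodes of $S\setminus C$ by 1. Nodes outside $S$ have no parent in $A$, so their factors are unchanged when $\xi_S$ is replaced by $\mathbf 0$. The group therefore contributes at most $T_S(\mathbf 0)$. Now (18) gives (19).

*Step 4: counting.* Consider a row of $G$ with $x_i\ne0$. The neighbors of $i$ form the complete set $C$. So the row has connected support exactly when its restriction to $G'$ is zero, or has connected support that meets $C$. Thus
$$s_G-s_{G'}=(r_i-1)\Big(1+\sum_{j\ne\mathbf 0}s(j)\Big).$$
Substituting (18) with $S=C$, and (19), into (17) gives
$$Z^G-Z^{G'}\le\frac{s_G-s_{G'}}{2n}+O(n^{-2}).$$
Induction on the number of nodes proves (15). □

## Appendix C: Proof of Theorem 6

For a nonnegative vector $\nu$, put
$$\mathcal L(\nu,Q)=\sum_{x:\,\nu_x>0}\nu_x\log Q(x),\qquad\psi(\nu)=\max_{Q\in\mathcal M}\mathcal L(\nu,Q).$$
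The function $\mathcal L$ is jointly upper semicontinuous. The maximum equals the supremum over the strictly positive members of $\mathcal M$. So $\psi$ is finite, convex, positively homogeneous and lower semicontinuous.

If $Q_D$ maximizes the likelihood of $D$, then $Q_D(x)\le\rho_D(x)\le Q_{D,x}(x)$. Hence $1\le Z\le|\mathcal X|$, and (4) still holds.

Suppose the maximizers are unique. Take data sets of growing size whose empirical distributions tend to some $p$. By the two semicontinuity properties, every limit point of $Q_{D,x}$ maximizes $\mathcal L(p,\cdot)$. So $Q_{D,x}$ has the same limit for all $x$, and $Z\to1$. By compactness, $\max_{D\in\mathcal X^n}Z(D)\to1$. Thus $R_N=o(N)$.

Now suppose some $p$ has maximizers $Q_1\ne Q_2$. Restrict $\psi$ to vectors that vanish wherever $p$ does. By convexity and homogeneity, it is Lipschitz on a cone around $p$. Both $Q_1$ and $Q_2$ are positive wherever $p$ is.

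There is therefore a constant $B$ with the following property, for all small $\varepsilon$. If a count vector $\nu$ satisfies $\|\nu-np\|_\infty\le\varepsilon$ with $n\ge1$, then $\psi(\nu)-\mathcal L(\nu,Q_h)\le B\varepsilon$ for $h=1,2$. Data with these counts have
$$Z\ge e^{-B\varepsilon}\sum_x\max\{Q_1(x),Q_2(x)\}.$$
Fix $\varepsilon<1/(2|\mathcal X|)$ so small that the right side exceeds 1.

The integers $n$ for which $np$ is within $\varepsilon$ of an integer vector have positive lower density. To see this, divide the unit cube into boxes of side at most $\varepsilon$. A fixed fraction of $p,2p,\dots,Np$ have their fractional parts in one box, and the differences of their indices have the required property.

The corresponding nearest integer vectors sum to $n$ and are coordinatewise nondecreasing in $n$. A single data sequence can therefore pass through all of them. On that sequence, (4) grows linearly. □
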